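\documentclass{article}
\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}

\title{Sharp Complexity of Subspace Embedding for Elliptic Eigenproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mapping from parameters to subspaces may become simpler when one is allowed to predict a subspace larger than the target. Fanaskov et al.\ studied this effect for the span of the first $k$ eigenfunctions of an elliptic operator with constant coefficients on the $D$-dimensional cube. They gave a lower bound of order $k^{D-1}$ for the number of distinct eigenspaces, and observed that one subspace of dimension $O(k(\log k)^{D-1})$ contains all of them. We determine the whole trade-off between dimension and complexity. The least number of $r$-dimensional subspaces needed to contain every eigenspace has order $\left(k\log k/(r-k+1)\right)^{D-1}$ for $k\le r\le 2k$, and order $1+k(\log k)^{D-1}/r$ for larger $r$. The lower bound holds for all $k$ and $r$. The upper bound holds for all $k$ when $r-k\ge k^{1-1/D}$, and on average over short windows of $k$ otherwise. In particular, there are always at least $c(k\log k)^{D-1}$ eigenspaces. We show that their mean number is asymptotic to $\gamma_D(k\log k)^{D-1}$ with an explicit constant, where $\gamma_2=8/\pi^2$. We also find the asymptotics for large $D$ and correct the leading constant in the earlier count of eigenvectors.
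\end{abstract}

\section{Introduction}
Many reduced order models are built on a linear subspace that changes with the parameters of the problem. In subspace regression, introduced by Fanaskov, Trifonov, Rudikov, Muravleva and Oseledets \cite{FTRMO}, this dependence is learned from data. Their experiments show that accuracy improves considerably if the model predicts an $r$-dimensional subspace which only has to contain the $k$-dimensional target. They call this technique subspace embedding. Each additional dimension makes the reduced model more expensive, so it is natural to ask how much simplicity a given amount of redundancy buys.

The model problem used in \cite{FTRMO} to explain the effect is the elliptic eigenproblem with constant coefficients on $[0,1]^D$. Here the target is a piecewise constant function of the coefficients, and its complexity is the number of its values. Theorem~3 of \cite{FTRMO} concerns the two extreme choices of $r$. For $r=k$ it gives the asymptotic lower bounds $k^{D-1}/(D-1)!$ for large $k$ and $D^{k-1}/(k-1)!$ for large $D$. For the dimension $r$ at which the prediction can be made constant, it states the value $k(\log k)^{D-1}/(D-1)!$ for large $k$ and the upper bound $kD^{\log_2k}$ for large $D$. It gives no upper bound on the number of eigenspaces, and intermediate $r$ is explored there only by a Monte Carlo experiment. We know of no later improvement of these bounds.

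We study the same problem for every $r\ge k$. Our contributions are the following.
\begin{enumerate}
\item A lower bound on the complexity for all $k$ and $r$. At $r=k$ it improves the bound of \cite{FTRMO} by a factor of order $(\log k)^{D-1}$. It extends to predictions that contain the target only approximately.
\item An upper bound of the same order. It holds for each $k$ if $r-k\ge k^{1-1/D}$, and on average over about $k^{1-1/D}$ consecutive values of $k$ for smaller redundancy.
\item Asymptotic formulas, with constants, for the mean number of eigenspaces, and for the complexity when $k,r$ are fixed and $D$ is large.
\item The dimension at which the prediction becomes constant: the correct leading constant for large $k$, and the exponent of $D$ to leading order for large $D$.
\end{enumerate}

\section{Parametric eigenproblem}
In this section we define the quantities to be counted and relate them to earlier counting problems.

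\subsection{Definition of complexity}
Let $D\ge2$ and $\N=\{1,2,\dots\}$. For coefficients $a_1,\dots,a_D>0$ consider
\begin{equation}\label{eq:problem}
-\sum_{j=1}^Da_j\frac{\partial^2\phi}{\partial x_j^2}=\lambda\phi\quad\text{on }[0,1]^D
\end{equation}
with Dirichlet boundary conditions. The functions $\phi_n=\prod_j\sqrt2\sin(\pi n_jx_j)$, $n\in\N^D$, form an orthonormal eigenbasis. The eigenvalue of $\phi_n$ is $\pi^2\,a\cdot p(n)$, where $p(n)$ denotes the vector of squared entries of $n$.

Order the indices by increasing eigenvalue, with ties ordered lexicographically. Following \cite{FTRMO}, let $\#_F(k,D)$ be the number of eigenvectors that occur in position $k$. Let $V_k(a)$ be the span of the first $k$ eigenvectors, and let $\#_G(k,D)$ be the number of distinct subspaces $V_k(a)$. We write $W_k$ for the sum of all these subspaces.

The lexicographic rule amounts to a small perturbation of $a$. Hence the subspaces $V_k(a)$ correspond bijectively to the family
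\[
\cS_k=\left\{S:\ |S|=k,\ S=\{n\in\N^D:a\cdot p(n)<1\}\text{ for some }a\in\R_{>0}^D\right\}.
\]
Each of them occurs on an open set of coefficients on which the $k$-th and $(k+1)$-th eigenvalues differ. Our lower bounds for subspaces therefore hold for every rule of breaking ties.

For $r\ge k$ let $\#_G(k,r,D)$ be the least number of values of a mapping $a\mapsto\widetilde V(a)$ such that $\dim\widetilde V(a)=r$ and $\widetilde V(a)\supseteq V_k(a)$ for all $a$. Thus $\#_G(k,k,D)=\#_G(k,D)$, and $\#_G(k,r,D)=1$ exactly when $r\ge\dim W_k$. An $r$-dimensional subspace contains at most $r$ of the functions $\phi_n$. So $\#_G(k,r,D)$ is also the least number of $r$-element subsets of $\N^D$ such that every $S\in\cS_k$ lies in one of them.

Approximate containment is measured by the loss $L_1$ of \cite{FTRMO}. If $V_k$ has index set $S$ and $P$ is the orthogonal projector on $\widetilde V$, then $L_1(\widetilde V,V_k)=\sum_{n\in S}(1-\|P\phi_n\|^2)$.

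Unless stated otherwise, positive constants $c,C$ and implied constants depend only on $D$. We write $\one=(1,\dots,1)$ and $t_+=\max(t,0)$, and $v_D$ is the volume of the part of the unit ball in the positive orthant.

\subsection{Examples of related counting problems}
\textbf{Corner cuts.} If $p(n)$ is replaced by $n$, the members of $\cS_k$ become the corner cuts of Onn and Sturmfels \cite{OS}. Their number has order $k\log k$ in the plane \cite{CRST}, and Wagner \cite{Wagner} placed it between $k^{D-1}\log k$ and $(k\log k)^{D-1}$ in general. These results do not apply to (\ref{eq:problem}), since the points $p(n)$ have no translation symmetry.

\textbf{Sets cut off by hyperplanes.} The members of $\cS_k$ are $k$-sets of the points $p(n)$, and we borrow several ideas from that theory. Representing a $k$-set by the sum of its points and comparing volumes goes back to Edelsbrunner, Valtr and Welzl \cite{EVW}. That sums over $k$ are easier to bound than single terms is familiar from Clarkson and Shor \cite{CS}. Cuttings, and the counting of cells by their lowest vertices, are standard \cite{CF}, \cite{Matousek}.

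\textbf{Digital discs and level crossings.} Huxley and \v{Z}uni\'c \cite{HZ} found the mean number of $k$-point lattice sets cut out by discs, up to translation. There the centre varies and the shape is fixed. For $D=2$ the subspace $V_k$ changes at level crossings of a rectangular billiard, whose density was computed semiclassically by Fendrik and S\'anchez \cite{FS}.

\textbf{Libraries of reduced spaces.} The balance between the number of reduced spaces and their dimension is studied for solutions of parametric PDEs in \cite{BCDGJP}. The quantity $\#_G(k,r,D)$ is its analogue for eigenspaces. Local approximation of low-energy subspaces is analysed in \cite{DMD} under a spectral gap assumption, which fails for (\ref{eq:problem}).

\section{Theoretical results}
We first describe the dependence on $r$, and then give finer results at the two ends of the range.

\subsection{Complexity of subspace embedding}
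Define
\[
\Phi(k,r)=\begin{cases}
\left(\dfrac{k\log k}{r-k+1}\right)^{D-1},&k\le r\le2k,\\[3mm]
1+\dfrac{k(\log k)^{D-1}}{r},&r>2k.
\end{cases}
\]
\begin{theorem}\label{th:embedding}
Let $r\ge k\ge2$.
\begin{enumerate}
\item $\#_G(k,r,D)\ge c\,\Phi(k,r)$. In particular, $\#_G(k,D)\ge c(k\log k)^{D-1}$ for every $k$.
\item If $r-k\ge k^{1-1/D}$, then $\#_G(k,r,D)\le C\,\Phi(k,r)$.
\item If $K\ge2$, $H=\lceil K^{1-1/D}\rceil$ and $s\in\{0,\dots,H\}$, then
\[
\frac1{H+1}\sum_{k=K}^{K+H}\#_G(k,k+s,D)\le C\,\Phi(K,K+s).
\]
\item Let $\varepsilon\ge0$ and $r-k+2\varepsilon\le k/2$. A mapping with $\dim\widetilde V(a)=r$ and $L_1(\widetilde V(a),V_k(a))\le\varepsilon$ for all $a$ takes at least $c\left(k\log k/(r-k+2\varepsilon+1)\right)^{D-1}$ values.
\item $\#_G(k,r,D)\sim\frac{(r-k)!}{(r-1)!}D^{k-1}$ as $D\to\infty$ with $k$ and $r$ fixed.
\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{app:1}.\end{proof}

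Theorem~\ref{th:embedding} shows that the first redundant dimensions are by far the most useful ones. For $s\le k$, adding $s$ dimensions divides $\Phi$ by $(s+1)^{D-1}$. Any fixed percentage of redundancy therefore reduces the complexity from polynomial to polylogarithmic in $k$. Beyond $r=2k$ the gain is only proportional to $r$. By Parts 1 and 3 and Markov's inequality, $\Phi$ is also the true order for small redundancy, for at least $99\%$ of the values of $k$ in every window. Part 5 with $r=k$ shows that the lower bound of \cite{FTRMO} for large $D$ is asymptotically exact.

The main difficulty is to prove Part 1 for every single $k$. When many eigenvalues cross at once, $V_k$ exchanges many eigenvectors in one step, and this could reduce the number of its values. We show that such crossings are rare at each individual level $k$ when the coefficients are strongly anisotropic. On the logarithmic scale these coefficients still form a positive proportion of the relevant range.

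\subsection{Number of eigenspaces}
Let $\theta^1,\dots,\theta^D$ be independent uniform points on the unit sphere in $\R^D$, and put
\[
\Delta_D=\mathbb{E}\left|\det\left((\theta^i_j)^2\right)_{i,j=1}^D\right|,\qquad\gamma_D=\frac{D^D\Delta_D}{D!\,(D-1)!}.
\]
\begin{theorem}\label{th:mean}
For fixed $D$ and $K\to\infty$,
\[
\sum_{k\le K}\#_G(k,D)\sim\frac{\gamma_D}{D}K^D(\log K)^{D-1}.
\]
\end{theorem}
\begin{proof}Appendix~\ref{app:2}.\end{proof}

In other words, $\#_G(k,D)$ has mean order $\gamma_D(k\log k)^{D-1}$. For $D=2$ the determinant equals $\sin(\beta+\alpha)\sin(\beta-\alpha)$, where $\alpha,\beta$ are independent uniform angles. Their sum and difference modulo $2\pi$ are again independent and uniform, so $\Delta_2=4/\pi^2$ and $\gamma_2=8/\pi^2$.

\subsection{Number of eigenvectors}
Let $\rho=\min_{t>0}\sum_{i\ge1}e^{t(4-i^2)}\approx3.25$.
\begin{theorem}\label{th:vectors}
Let $k\ge2$.
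\begin{enumerate}
\item $\dim W_k\sim\dfrac{k(\log k)^{D-1}}{v_DD^{D/2}(D-1)!}$ as $k\to\infty$ with $D$ fixed.
\item There are integers $m(k)=\log_\rho k+O(\sqrt{\log k})$, with an absolute implied constant, such that $\dim W_k$ has order $D^{m(k)}$ as $D\to\infty$ with $k$ fixed.
\item $\#_F(k,D)\le\dim W_k$. If all orderings of tied eigenvalues are admitted, Parts 1 and 2 hold with $\#_F(k,D)$ in place of $\dim W_k$.
\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{app:3}.\end{proof}

Part 1 differs from \cite[Theorem 3, Part 3]{FTRMO} by the factor $v_DD^{D/2}>1$, which equals $\pi/2$ for $D=2$. The argument there takes the earliest position of $\phi_n$ to be asymptotically $\prod_jn_j$. However, the smallest centred axis-parallel ellipsoid through $n$ has volume $v_DD^{D/2}\prod_jn_j$ in the positive orthant. Part 2 replaces the exponent $\log_2k$ of \cite[Theorem 3, Part 4]{FTRMO} by the correct one, to leading order.

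\section{Conclusion}
For the elliptic eigenproblem with constant coefficients, the complexity of subspace regression with redundancy is governed by the function $\Phi(k,r)$. It has order $(k\log k)^{D-1}$ at $r=k$ and order $(\log k)^{D-1}$ at $r=2k$, and it is bounded once $r$ has order $k(\log k)^{D-1}$. One question remains open. For $r-k<k^{1-1/D}$ we have proved the matching upper bound only on average over short windows, and we do not exclude rare values of $k$ with larger complexity. For $r=k$, Part 3 of Theorem~\ref{th:embedding} limits the possible excess to a factor $O(k^{1-1/D})$.

\begin{thebibliography}{99}
\bibitem{BCDGJP} A. Bonito, A. Cohen, R. DeVore, D. Guignard, P. Jantsch, and G. Petrova. Nonlinear methods for model reduction. arXiv:2005.02565, 2020.
\bibitem{CF} B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. \emph{Combinatorica}, 10:229--249, 1990.
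\bibitem{CS} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4:387--421, 1989.
\bibitem{CRST} S. Corteel, G. R\'emond, G. Schaeffer, and H. Thomas. The number of plane corner cuts. \emph{Adv. Appl. Math.}, 23:49--53, 1999.
\bibitem{DMD} G. Duan, C. Mo, and D. Luo. Scaling theory for learning low-energy quantum subspaces. arXiv:2609.33777, 2026.
\bibitem{EVW} H. Edelsbrunner, P. Valtr, and E. Welzl. Cutting dense point sets in half. \emph{Discrete Comput. Geom.}, 17:243--255, 1997.
\bibitem{FTRMO} V. Fanaskov, V. Trifonov, A. Rudikov, E. Muravleva, and I. Oseledets. Deep learning for subspace regression. arXiv:2509.23249, 2025.
\bibitem{FS} A. J. Fendrik and M. J. S\'anchez. Semiclassical density of degeneracies in quantum regular systems. arXiv:quant-ph/9908044, 1999.
\bibitem{HZ} M. N. Huxley and J. \v{Z}uni\'c. The number of different digital $N$-discs. \emph{J. Math. Imaging Vision}, 56:403--408, 2016.
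\bibitem{Jarnik} V. Jarn\'ik. \"Uber die Gitterpunkte auf konvexen Kurven. \emph{Math. Z.}, 24:500--518, 1926.
\bibitem{Matousek} J. Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem{OS} S. Onn and B. Sturmfels. Cutting corners. \emph{Adv. Appl. Math.}, 23:29--48, 1999.
\bibitem{Poonen} B. Poonen. Squarefree values of multivariable polynomials. \emph{Duke Math. J.}, 118:353--373, 2003.
\bibitem{Rodl} V. R\"odl. On a packing and covering problem. \emph{European J. Combin.}, 6:69--78, 1985.
\bibitem{Wagner} U. Wagner. On the number of corner cuts. \emph{Adv. Appl. Math.}, 29:152--161, 2002.
\end{thebibliography}

\appendix
\section{Auxiliary results}
We use four published results.

\textbf{Jarn\'ik's theorem} \cite{Jarnik}. A strictly convex arc of length at most $L$, where $L\ge1$, contains $O(L^{2/3})$ points of $\Z^2$. Consequently, a nondegenerate conic has $O(L^{2/3})$ lattice points in any square of side $L$, uniformly in the conic.

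\textbf{Cutting theorem} \cite{CF}, \cite{Matousek}. Given $m$ hyperplanes in $\R^D$ and $1<t\le m$, one can subdivide $\R^D$ into $O(t^D)$ possibly unbounded simplices so that the interior of each meets at most $m/t$ of the hyperplanes.

\textbf{Ekedahl's sieve}, in the form of \cite[Lemma 5.1]{Poonen}. Let $f,g\in\Z[x_1,\dots,x_m]$ be coprime over $\mathbb{Q}$ and let $\varepsilon>0$. There is $P_0$ such that, in every box $\prod_i[1,B_i]$ with all sides large enough, the values of $f$ and $g$ have a common prime factor $\ge P_0$ for at most an $\varepsilon$ proportion of the integer points.

\textbf{R\"odl's theorem} \cite{Rodl}. For fixed $1\le t\le m$ and $D\to\infty$, there are $(1+o(1))\binom Dt/\binom mt$ subsets of $\{1,\dots,D\}$ of size $m$ such that every $t$-element subset lies in one of them.

We also need two elementary lemmas.
\begin{lemma}\label{le:size}
(i) Every $S\in\cS_k$ lies in a box $B=\prod_j\{1,\dots,B_j\}$, where the $B_j$ are powers of two and $k\le|B|\le(2D)^Dk$.

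(ii) If all $X_j\ge\Lambda\ge1$, the number of $n\in\N^D$ with $\sum_jn_j^2/X_j^2<1$ is $(1+O(1/\Lambda))\,v_D\prod_jX_j$. The same holds with the non-strict inequality.
\end{lemma}
\begin{proof}
(i) Let $m_j=\max_{n\in S}n_j$. The ellipsoid defining $S$ contains the points $\one+(m_j-1)e_j$. It therefore contains their average and all points of $\N^D$ below the average. Hence $k\ge\prod_j\lceil m_j/D\rceil$. Round each $m_j$ up to a power of two.

(ii) Divide the $j$-th coordinate by $X_j$. The ellipsoid becomes the unit ball, and the lattice cells have diameter $O(1/\Lambda)$. Compare volumes.
\end{proof}

A \emph{bracket} $[T^-,T^+]$ is the family of sets $S$ with $T^-\subseteq S\subseteq T^+$. Its \emph{width} is $|T^+\setminus T^-|$.
\begin{lemma}\label{le:cutting}
Let $P\subset\N^D$ be finite and let $w\ge0$ be an integer. The sets $\{n\in P:a\cdot p(n)<1\}$, $a\in\R^D$, are covered by $O\left((1+|P|/(w+1))^D\right)$ brackets of width at most $w$.
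\end{lemma}
\begin{proof}
Multiplying $a$ by a number slightly larger than $1$ keeps the set unchanged and moves $a$ into an open cell of the arrangement of hyperplanes $a\cdot p(n)=1$, $n\in P$. There are $O((1+|P|)^D)$ cells, which settles $w=0$. For $w\ge|P|$ one bracket suffices. Otherwise apply the cutting theorem with $t=|P|/w$. Every open cell meets the interior of some simplex, and on that interior at most $w$ points change their membership.
\end{proof}

\section{Proof of Theorem 1}\label{app:1}
We write indices as $n=(x,y)$ with $x\in\N$ and $y\in\N^{D-1}$. The indices with a given $y$ form a \emph{column}.

\subsection{Parts 1. and 4.}
The first lemma bounds the number of ellipsoids that enclose about $k$ indices in few columns and pass through more than $D$ indices.

\begin{lemma}\label{le:degenerate}
There are $\eta_0,\delta>0$, depending only on $D$, with the following property. Let $2\le Y\le k^{\eta_0}$ be an integer, $\mathcal Y=\{1,\dots,Y\}^{D-1}$ and $M=|\mathcal Y|$. Then only $O(k^{D-1-\delta})$ functions $\ell(y)=\beta_0+\beta\cdot p(y)$ satisfy both of the following conditions.
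\begin{itemize}
\item[(a)] $\left|\sum_{y\in\mathcal Y}\sqrt{\ell(y)_+}-k\right|\le M$.
\item[(b)] There are distinct $y^0,\dots,y^D\in\mathcal Y$ such that the vectors $(1,p(y^i))$ span $\R^D$ and $\ell(y^i)=x_i^2$ with $x_i\in\N$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $L=k^\sigma$, where $\sigma>0$ is small in terms of $D$, and let $\eta_0$ be much smaller than $\sigma$. We may assume that $k$ is large.

Fix $y^0,\dots,y^D$, for which there are $Y^{O(1)}$ choices. Up to scaling, the vectors $(1,p(y^i))$ satisfy exactly one linear relation. By Cramer's rule its coefficients $c_i$ can be taken to be integers of size $Y^{O(1)}$. The vectors are distinct and have first entry $1$, so at least three coefficients are nonzero, say $c_0c_1c_2\ne0$.

The map $\ell\mapsto u=(\ell(y^i))_i$ is an isomorphism onto the $D$-dimensional space $\Pi=\{u\in\R^{D+1}:\sum_ic_iu_i=0\}$. Its inverse has the form $\ell_u(y)=\sum_i\mu_i(y)u_i$, with $|\mu_i(y)|\le Y^{O(1)}$ on $\mathcal Y$. For $x=(x_0,\dots,x_D)\in\R^{D+1}$ put
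\[
N(x)=\sum_{y\in\mathcal Y}\Big(\sum_i\mu_i(y)x_i^2\Big)_+^{1/2}.
\]
This function is positively homogeneous of degree one. We have to count the solutions $x\in\N^{D+1}$ of
\begin{equation}\label{eq:system}
\sum_{i=0}^Dc_ix_i^2=0,\qquad|N(x)-k|\le M.
\end{equation}
For a solution, each $x_i$ is a term of the sum $N(x)$, so $x_i\le N(x)\le2k$. We distinguish three types.

\textbf{Small solutions.} There are $O(L^{15}k^{D-2})$ solutions with $\max(x_0,x_1,x_2)\le L^5$.

\textbf{Solutions on lines.} Suppose that some $d=(d_0,d_1,d_2)\in\Z^3$ with $0<\|d\|_\infty\le L$ satisfies
\begin{equation}\label{eq:line}
\sum_{i=0}^2c_id_i^2=0,\qquad\sum_{i=0}^2c_id_ix_i=0.
\end{equation}
Fix $d$, in one of $O(L^3)$ ways. At least two of its entries are nonzero, so after permuting the labels $0,1,2$ we have $d_0d_2\ne0$. From (\ref{eq:line}),
\[
c_0d_0^2\sum_{i=0}^2c_ix_i^2=(c_1d_1x_1+c_2d_2x_2)^2-(c_1d_1^2+c_2d_2^2)(c_1x_1^2+c_2x_2^2)=-c_1c_2(d_2x_1-d_1x_2)^2.
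\]
Together with (\ref{eq:system}) this gives
\[
x_1=\frac{d_1x_2}{d_2}\pm\frac1{d_2}\Big(\frac{c_0d_0^2}{c_1c_2}\sum_{i\ge3}c_ix_i^2\Big)_+^{1/2},\qquad x_0=-\frac{c_1d_1x_1+c_2d_2x_2}{c_0d_0},
\]
where the sum is empty if $D=2$. Fix the sign. These formulas express $x=\Theta(z)$ in terms of $z=(x_2,\dots,x_D)$. The map $\Theta$ is defined on all of $\R^{D-1}$ and is positively homogeneous of degree one.

We use the inequality $|\sqrt{s_+}-\sqrt{t_+}|\le\sqrt{|s-t|}$ twice. If $\|z\|_\infty\le2k$ and each entry of $z$ changes by at most $1/2$, then the entries of $\Theta(z)$ change by at most $(LY)^{O(1)}k^{1/2}$. Their squares change by at most $(LY)^{O(1)}k^{3/2}$, and $N(\Theta(z))$ changes by at most $(LY)^{O(1)}k^{3/4}$. Hence the disjoint unit cubes centred at the points $z$ of our solutions lie in
\[
\left\{z\in\R^{D-1}:\ |z|\le Ck,\ |N(\Theta(z))/k-1|\le\varepsilon\right\},\qquad\varepsilon=(LY)^{O(1)}k^{-1/4}\le\tfrac12.
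\]
By homogeneity this set meets each ray from the origin in an interval of length $O(\varepsilon k)$. Its volume is therefore $O(\varepsilon k^{D-1})$. So there are at most $(LY)^{O(1)}k^{D-5/4}$ solutions of this type.

\textbf{Remaining solutions.} We first divide them into groups of small diameter. For a solution $x$ put $x^*=kx/N(x)$. Then $\|x^*-x\|_\infty\le M$, all $x_i^*$ lie in $[1/2,k]$, and $u^*=p(x^*)\in\Pi$. Let $A=\{y\in\mathcal Y:\ell_{u^*}(y)>0\}$. This set is determined by a face of an arrangement of $M$ hyperplanes in $\Pi$, so it has $O(M^D)$ possible values. The set
\[
\mathcal K_A=\Big\{u\in\Pi:\ \ell_u(y)\ge0\text{ for }y\in A,\ \sum_{y\in A}\sqrt{\ell_u(y)}\ge k\Big\}
\]
is closed and convex. It contains $u^*$ but not $tu^*$ for $0<t<1$. Thus $u^*$ lies on its boundary in $\Pi$.

Fix $A$ and integers $m_i$ with $2^{m_i}\le x_i^*<2^{m_i+1}$. After division of the $i$-th coordinate by $4^{m_i}$, the points $u^*$ lie in $[1,4]^{D+1}$, on the boundary of a fixed convex subset of a $D$-dimensional space. A bounded part of such a boundary is covered by $O(\zeta^{1-D})$ sets of diameter $\zeta\le1$, because it is contained in the image of a sphere of radius $O(1)$ under the nearest-point projection, which is $1$-Lipschitz. Take $\zeta=L/k$. Within one covering set each $x_i^*$ varies by at most $L/2$, and each $x_i$ by at most $L/2+2M\le L$. We obtain
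\begin{equation}\label{eq:groups}
O\left(M^D(\log k)^{D+1}(k/L)^{D-1}\right)
\end{equation}
groups of solutions, each of diameter at most $L$ in the maximum norm.

Within a group fix $x_3,\dots,x_D$, in one of $O(L^{D-2})$ ways. The triples $z=(x_0,x_1,x_2)$ then lie on a level set of the nondegenerate form $Q(z)=c_0z_0^2+c_1z_1^2+c_2z_2^2$. A determinant argument in the manner of \cite{Jarnik} shows that they are coplanar. Indeed, if $z$ and $z+d$ are two triples, then $\nabla Q(z)\cdot d=-Q(d)$. The solutions are not small, so $|\nabla Q(z)|\ge L^5$. The component of $d$ along $\nabla Q(z)$ is therefore at most $Y^{O(1)}L^{-3}$. For fixed $z$, the determinant of three such differences is an integer of absolute value at most $Y^{O(1)}L^{-1}<1$, so it vanishes.

No three of the triples are collinear. Otherwise their line would lie in the level set, and the difference of two of them would satisfy (\ref{eq:line}).

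A nondegenerate ternary form does not vanish on a two-dimensional subspace, so a plane containing the triples meets the level set in a conic. If the conic is degenerate, it lies in two lines and contains at most four triples. Otherwise project the plane bijectively on a coordinate plane and apply Jarn\'ik's theorem, which gives $O(L^{2/3})$ triples. Thus each group has $O(L^{D-4/3})$ members.

Multiplying by (\ref{eq:groups}) and adding the other two types, we find that the number of functions $\ell$ is at most
\[
Y^{O(1)}\left(L^{O(1)}k^{D-5/4}+(\log k)^{D+1}k^{D-1}L^{-1/3}\right).
\]
The implied exponents depend only on $D$. With our choice of $\sigma$ and $\eta_0$ this is $O(k^{D-1-\delta})$ for some $\delta>0$.
\end{proof}

Next we construct many index sets that are far from one another.
\begin{lemma}\label{le:packing}
For large $k$ and real $0\le s\le k/2$, there are at least $c\left(k\log k/(s+1)\right)^{D-1}$ members of $\cS_k$ such that $|S\setminus S'|>s$ for any two of them.
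\end{lemma}
\begin{proof}
Fix $0<\eta<\min\left(\eta_0,\ \delta/D^2,\ 1/(2D)\right)$. Choose scales $X_2,\dots,X_D\in[k^{\eta/2},k^\eta]$ and put $X_1=k/(X_2\cdots X_D)\ge\sqrt k$. All estimates below are uniform in this choice. For $b=(b_2,\dots,b_D)\in\Omega=[1/2,2]^{D-1}$ define the energy
\[
E_b(n)=\frac{n_1^2}{X_1^2}+b\cdot\xi(n),\qquad\xi(n)=\Big(\frac{n_2^2}{X_2^2},\dots,\frac{n_D^2}{X_D^2}\Big).
\]
Let $\lambda(b)$ be the $k$-th smallest energy, and let $h_k(b)$ be the mean of the $k$ smallest energies.

By Lemma~\ref{le:size}(ii), for fixed $t\in(0,1]$ the $\lceil tk\rceil$-th energy tends to $(t/v_D)^{2/D}(b_2\cdots b_D)^{1/D}$ as $k\to\infty$, uniformly on $\Omega$. In particular $\lambda(b)\le C$, so
\begin{equation}\label{eq:box}
E_b(n)\le\lambda(b)\quad\Longrightarrow\quad n_j\le CX_j\text{ for all }j.
\end{equation}
Integrating over $t$, we see that $h_k$ converges uniformly on $\Omega$ to the strictly concave function
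\[
h(b)=\frac D{D+2}\,v_D^{-2/D}(b_2\cdots b_D)^{1/D}.
\]

\textbf{Supergradients fill a ball.} By (\ref{eq:box}), $h_k$ is a minimum of finitely many affine functions on $\Omega$. For almost every $b$ the $k$ lowest indices form a set $S\in\cS_k$, and
\[
\nabla h_k(b)=\Psi(S):=\frac1k\sum_{n\in S}\xi(n).
\]
Let $\mathcal A\subseteq\cS_k$ be the family of the sets that arise in this way. At an interior point $b$, the superdifferential $\partial h_k(b)$ is the convex hull of the vectors $\Psi(S)$ over the sets $S\in\mathcal A$ that occur arbitrarily close to $b$.

The function $h(b)-\nabla h(\one)\cdot b$ has a strict maximum at $b=\one$. Hence there is a ball $\Gamma$ around $\nabla h(\one)$, depending only on $D$, such that for large $k$ and every $g\in\Gamma$ the function $h_k(b)-g\cdot b$ is larger at $\one$ than anywhere on $\partial\Omega$. Its maximum is attained at an interior point $b$, and there $g\in\partial h_k(b)$. Only finitely many polytopes occur as superdifferentials. So those with nonempty interior cover $\Gamma$ up to a null set.

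\textbf{Large superdifferentials have small total volume.} Suppose $\partial h_k(b)$ has nonempty interior, and let $Z=\{n:E_b(n)=\lambda(b)\}$. Sets that occur arbitrarily close to $b$ differ only inside $Z$. By (\ref{eq:box}),
\begin{equation}\label{eq:diameter}
\operatorname{diam}\partial h_k(b)\le C|Z|/k.
\end{equation}
These sets have equal size, so each difference $k\Psi(S)-k\Psi(S')$ is a sum of vectors $\xi(n)-\xi(n')$ with $n,n'\in Z$. Hence the vectors $\xi(n)$, $n\in Z$, affinely span $\R^{D-1}$.

Take $Y=\lceil Ck^\eta\rceil\le k^{\eta_0}$, let $\mathcal Y$ and $M$ be as in Lemma~\ref{le:degenerate}, and put
\[
\ell_b(y)=X_1^2\Big(\lambda(b)-\sum_{j\ge2}b_jy_j^2/X_j^2\Big),\qquad y=(y_2,\dots,y_D).
\]
This function determines $b$ and is negative on $\N^{D-1}\setminus\mathcal Y$. We have $Z=\{(x,y):x^2=\ell_b(y)\}$, so $Z$ has at most one point in each column and $|Z|\le M$. Moreover,
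\[
\left|\{(x,y):x^2<\ell_b(y)\}\right|<k\le\left|\{(x,y):x^2\le\ell_b(y)\}\right|.
\]
Counting by columns gives condition (a) of Lemma~\ref{le:degenerate}. If $|Z|>D$, condition (b) holds as well. By that lemma and (\ref{eq:diameter}), the superdifferentials with $|Z|>D$ have total volume
\[
O\left(k^{D-1-\delta}(M/k)^{D-1}\right)=O\left(k^{-\delta+\eta(D-1)^2}\right)=o(1).
\]
The others have diameter $O(1/k)$. Thus at least half of the volume of $\Gamma$ lies within distance $C/k$ of $\Psi(\mathcal A)$.

\textbf{Counting.} Take a maximal subfamily $\mathcal A'\subseteq\mathcal A$ in which $|S\setminus S'|>s$ for all distinct members. If $S,S'\in\mathcal A$ and $|S\setminus S'|\le s$, then $|\Psi(S)-\Psi(S')|\le Cs/k$ by (\ref{eq:box}). So the balls of radius $C(s+1)/k$ around the points of $\Psi(\mathcal A')$ cover half of $\Gamma$. It follows that $|\mathcal A'|\ge c(k/(s+1))^{D-1}$.

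Finally, let $X_2,\dots,X_D$ run over the powers of a large constant $\Lambda$ in $[k^{\eta/2},k^\eta]$. This gives at least $c(\log k)^{D-1}$ choices. Suppose $S$ and $S'$ come from different choices $X$ and $X'$, say with $X_j'\le X_j/\Lambda$. By (\ref{eq:box}),
\[
|S\cap S'|\le C^DX_j'\prod_{i\ne j}X_i\le C^Dk/\Lambda<k/2.
\]
Hence $|S\setminus S'|>s$, and the union of the families $\mathcal A'$ has the required properties.
\end{proof}

We now prove Parts 1 and 4. Both are trivial for bounded $k$ if $c$ is small, so let $k$ be large.

Suppose an $r$-dimensional subspace with projector $P$ has loss at most $\varepsilon$ for two index sets $S$ and $S'$. The weights $w_n=\|P\phi_n\|^2$ lie in $[0,1]$, their total is at most $r$, and their sum over each of $S,S'$ is at least $k-\varepsilon$. Therefore
\[
|S\cap S'|\ge\sum_{n\in S\cap S'}w_n\ge2(k-\varepsilon)-r,
\]
that is, $|S\setminus S'|\le r-k+2\varepsilon$. Lemma~\ref{le:packing} with $s=r-k+2\varepsilon$ proves Part 4. The case $\varepsilon=0$ is Part 1 for $r-k\le k/2$.

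For $r-k>k/2$ we use $\#_G(k,r,D)\ge\max(1,\dim W_k/r)$. Part 1 of Theorem~\ref{th:vectors}, which is proved independently in Appendix~\ref{app:3}, shows that this is at least $c\,\Phi(k,r)$.

\subsection{Parts 2. and 3.}
The cutting theorem treats all sizes of index sets at once, so it gives a good bound for a typical size. We transfer this bound to a prescribed size by stretching the longest axis.

\begin{lemma}\label{le:stretch}
Let $K\ge2$ and $H$ be integers with $K^{1-1/D}\le H\le K$. The family $\bigcup_{k=K}^{K+H}\cS_k$ is covered by $O\left((K\log K/H)^{D-1}\right)$ brackets of width $O(H)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:size}(i), every member lies in one of $O((\log K)^{D-1})$ boxes of size $O(K)$. Fix such a box $B=\{1,\dots,B_1\}\times B'$, with the coordinates labelled so that $B_1$ is the longest side. It has $M=|B'|\le|B|^{1-1/D}=O(H)$ columns. It suffices to cover the members $S\subseteq B$ by $O((K/H)^{D-1})$ brackets.

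For each such $S$ fix defining coefficients $(a_1,a')$ and put $f_S(y)=\sqrt{(1-a'\cdot p(y))_+/a_1}$. Then $f_S(y)\le B_1+1$. For $\tau\in[1,2]$ let
\[
S_\tau=\{(x,y)\in\N\times B':x<\tau f_S(y)\},
\]
so that $S_1=S$. The set $S_\tau$ is cut from $P=\{1,\dots,2B_1+2\}\times B'$ by the coefficients $(a_1/\tau^2,a')$. Counting by columns gives $|S_\tau|=\tau|S|+O(M)=\tau K+O(H)$.

By Lemma~\ref{le:cutting}, all the sets $S_\tau$ are covered by $O((K/H)^D)$ brackets of width at most $H$. If $[T^-,T^+]$ contains $S_\tau$, then $\big||T^+|-\tau K\big|\le CH$. For each bracket this inequality confines $\tau$ to an interval of length $O(H/K)$. By averaging, there is a $\tau\in[1,2]$ for which it holds for only $O((K/H)^{D-1})$ brackets. Fix this $\tau$.

Suppose $S_\tau\in[T^-,T^+]$, and let $t^\pm(y)$ be the number of points of $T^\pm$ in column $y$. Then $t^-(y)\le\tau f_S(y)\le t^+(y)+1$. Within $\N\times B'$ we conclude that
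\[
\{(x,y):x<t^-(y)/\tau\}\subseteq S\subseteq\{(x,y):x<(t^+(y)+1)/\tau\}.
\]
This bracket depends only on $[T^-,T^+]$ and $\tau$, and its width is at most $H+2M=O(H)$.
\end{proof}

Let $K,H$ be as in Lemma~\ref{le:stretch} and let $0\le s\le H$. Apply Lemma~\ref{le:cutting} with $w=s$ to the set $T^+\setminus T^-$ of each bracket. The same family is then covered by
\[
J=O\left((K\log K/H)^{D-1}\left(H/(s+1)\right)^D\right)=O\Big(\frac H{s+1}\,\Phi(K,K+s)\Big)
\]
brackets of width at most $s$. If one of them contains a set of size $k$, its upper set has at most $k+s$ elements. Each contains sets of at most $s+1$ different sizes. Therefore
\[
\#_G(K,K+s,D)\le J,\qquad\sum_{k=K}^{K+H}\#_G(k,k+s,D)\le(s+1)J.
\]
The second inequality proves Part 3. The first, with $K=k$ and $H=s=r-k$, proves Part 2 for $r\le2k$. In particular, $O((\log k)^{D-1})$ sets of size $2k$ suffice. For $r>2k$ merge these sets in groups of $\lfloor r/(2k)\rfloor$, which completes Part 2.

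\subsection{Part 5.}
Every $S\in\cS_k$ is closed downwards, so all entries of its indices are at most $k$. Call a coordinate $j$ active if $n_j\ge2$ for some $n\in S$. In that case $\one+e_j\in S$. Hence $S$ has at most $k-1$ active coordinates, with equality only for the stars
\[
\{\one\}\cup\{\one+e_j:j\in I\},\qquad|I|=k-1.
\]
Every star belongs to $\cS_k$: it consists of the $k$ lowest indices when $a_j=1$ on $I$ and $a_j=2$ elsewhere. The other members of $\cS_k$ number $O_k(D^{k-2})$.

A set of size $r$ contains at most $\binom{r-1}{k-1}$ stars, so at least $\binom D{k-1}/\binom{r-1}{k-1}$ sets are needed. By R\"odl's theorem, $1+o(1)$ times this number suffices for the stars. Cover each remaining member by a set of its own. Since $\binom D{k-1}/\binom{r-1}{k-1}\sim\frac{(r-k)!}{(r-1)!}D^{k-1}$, Part 5 follows.

\section{Proof of Theorem 2}\label{app:2}
We identify index sets with cells of a hyperplane arrangement, replace cells by vertices, and count the vertices.

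\subsection{Cells and vertices}
Put $q(n)=p(n)-\one$. After subtracting the lowest eigenvalue and rescaling $a$, the members of $\bigcup_{k\ge1}\cS_k$ become exactly the sets $\{n:a\cdot q(n)<1\}$ with $a\in\R^D_{>0}$. They correspond bijectively to the open cells cut from the positive orthant by the hyperplanes $a\cdot q(n)=1$, $n\ne\one$. The \emph{size} of a cell is the size of its index set. The closure of a cell of size $k$ is a rational polyhedron. It lies in the open orthant, because $\one+ke_j$ is not in the index set.

Fix $\omega\in\R_{>0}^D$ with entries linearly independent over $\mathbb Q$. On the closure of each cell, $\omega\cdot a$ has a unique minimum, which is a vertex. We call it the lowest point of the cell. A \emph{basis} is a set of $D$ indices with linearly independent vectors $q(n)$ whose hyperplanes meet in the open orthant. The meeting point is the vertex of the basis. A basis is \emph{simple} if no other hyperplane passes through its vertex.

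The vertex of a simple basis is the lowest point of exactly one cell. In general, the number of cells with a given lowest point is at most the number of bases with that vertex. To see this, keep only the hyperplanes through the vertex and translate them generically. Each cone on which $\omega\cdot a$ is bounded below turns into a cell with the same recession cone. That cell has a lowest point, which lies on exactly $D$ hyperplanes and is the lowest point of no other cell. This assigns distinct bases to distinct cones.

For a vertex $a$ write $X_j=a_j^{-1/2}=e^{t_j}$ and $\nu(t)=v_De^{t_1+\dots+t_D}$. For each $j$ some index in the basis has $n_j\ge2$, so $a_j\le1/3$ and $t_j>0$. We record three estimates.
\begin{itemize}
\item[(E1)] If $a\cdot q(n)\le1$, then $n_j\le2X_j$ for all $j$. Hence there are $O(\nu(t)^D)$ bases whose vertex lies in a unit cube around $t$ in the logarithmic coordinates.
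\item[(E2)] Every cell adjacent to $a$ has size at least $c\,\nu(t)$. Indeed, its index set contains all $n$ with $n_j\le\max(1,X_j/\sqrt D)$ for every $j$.
\item[(E3)] As $\min_jt_j\to\infty$, every cell adjacent to $a$ has size $(1+o(1))\nu(t)$, by Lemma~\ref{le:size}(ii).
\end{itemize}

\subsection{Local count of vertices}
\begin{lemma}\label{le:local}
Fix a parallelepiped $R\subset\R^D$ and let $\min_jt_j^0\to\infty$. The number of bases whose vertex has $t\in t^0+R$ is
\[
(1+o(1))\frac{D^D\Delta_D}{D!}\int_{t^0+R}\nu(t)^D\,dt.
\]
The same holds for the number of simple bases.
\end{lemma}
\begin{proof}
In this proof $X_j=e^{t_j^0}$, and constants may depend on $R$. By (E1), all indices on hyperplanes through these vertices lie in the box $B=\prod_j[1,CX_j]$. We count ordered tuples $(n^1,\dots,n^D)$ of indices in $B$.

Put $z_j^i=n_j^i/X_j$ and $b_j=a_jX_j^2$. The vertex of the tuple solves the equations $\sum_jb_j\left((z_j^i)^2-X_j^{-2}\right)=1$, $i=1,\dots,D$. In the limit they become $b\cdot p(z^i)=1$. Let $U$ be the set of positive real tuples $z$ for which the limiting system is nonsingular and has a solution $b_j=e^{-2t_j}$ with $t\in R$. The singular tuples, and those with $t\in\partial R$, form a null set. Near any other tuple, the condition on the vertex eventually agrees with membership in $U$. By dominated convergence, the number of ordered bases is $(\operatorname{vol}U+o(1))\prod_jX_j^D$.

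Parametrise $U$ by $z_j^i=e^{t_j}\theta_j^i$, where $t\in R$ and each $\theta^i$ lies in the positive part of the unit sphere. This part has area $Dv_D$. After the diagonal scaling is removed, $\partial z^i/\partial t_j$ has component $(\theta_j^i)^2$ normal to the sphere. The Jacobian is therefore $e^{D(t_1+\dots+t_D)}\left|\det((\theta_j^i)^2)\right|$, and
\[
\operatorname{vol}U=(Dv_D)^D\Delta_D\int_Re^{D(t_1+\dots+t_D)}\,dt.
\]
Division by $D!$ gives the first statement.

It remains to show that the non-simple bases form a proportion $o(1)$ of all tuples in $B$. Suppose the hyperplane of another index $n^0\in B$ passes through the vertex $a$. Write $q(n^0)=\sum_{i=1}^D\alpha_iq(n^i)$. Taking the scalar product with $a$ gives $\sum_i\alpha_i=1$, so
\begin{equation}\label{eq:alpha}
(1,p(n^0))=\sum_{i=1}^D\alpha_i\,(1,p(n^i)).
\end{equation}
At least two of the $\alpha_i$ are nonzero, since $n^0$ differs from the other indices. Fix $\varepsilon>0$. We claim that, after a proportion $O(\varepsilon)$ of the tuples is discarded, $\alpha$ lies in a finite set depending only on $\varepsilon$, $R$ and $D$.

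First, the matrix $(q_j(n^i)/X_j^2)$ has bounded entries. Outside a proportion $\varepsilon$ of the tuples its determinant is bounded away from zero. The vector $(q_j(n^0)/X_j^2)_j$ is bounded too, so $\alpha$ is bounded.

Second, consider the $D\times(D+1)$ matrix with rows $(1,p(n^i))$. Let $f$ and $g$ be the minors obtained by deleting its second and its third column. By (\ref{eq:alpha}) and Cramer's rule, $f\alpha$ and $g\alpha$ are integer vectors, and hence so is $\gcd(f,g)\,\alpha$. Regard the squares $(n_j^i)^2$ as independent variables and subtract the first row from the others. Then $f$ and $g$ become two different maximal minors of a generic $(D-1)\times D$ matrix. They are irreducible and not proportional, so their common complex zero set has codimension two. Squaring the coordinates is a finite map, so $f$ and $g$ are also coprime as polynomials in the $n_j^i$.

By Ekedahl's sieve, outside a proportion $\varepsilon$ of the tuples all prime factors of $\gcd(f,g)$ are less than some $P_0$. For a fixed prime $\varpi$, the zero set of the nonzero polynomial $f$ has $\varpi$-adic measure zero. So the proportion of residue classes modulo $\varpi^m$ on which $f$ vanishes tends to zero as $m\to\infty$. Applying this to the finitely many primes below $P_0$ and discarding another proportion $\varepsilon$, we find that $\gcd(f,g)$ is positive and bounded. This proves the claim.

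Fix $\alpha$ in the finite set, say with $\alpha_1\alpha_2\ne0$. Equation (\ref{eq:alpha}) gives
\[
(n_1^0)^2-\alpha_1(n_1^1)^2=\sum_{i\ge2}\alpha_i(n_1^i)^2.
\]
The right-hand side vanishes for a proportion $O(1/X_1)$ of the tuples. Otherwise, for fixed $n_1^2,\dots,n_1^D$, the point $(n_1^0,n_1^1)$ lies on a nondegenerate conic, and Jarn\'ik's theorem leaves $O(X_1^{2/3})$ values of $n_1^1$. Hence the proportion of non-simple bases is $O(\varepsilon)+o(1)$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Summation}
Fix a small $\varepsilon>0$. By (E2), the lowest point of a cell of size at most $K$ satisfies $\nu(t)\le CK$. Summing (E1) over unit cubes in the orthant $t\ge0$ gives two bounds. There are $O(\varepsilon^DK^D(\log K)^{D-1})$ bases with $\nu(t)\le\varepsilon K$. There are $O(K^D(\log K)^{D-3/2})$ bases with $\nu(t)\le CK$ and $\min_jt_j\le2\sqrt{\log K}$.

For $\kappa=1\pm\varepsilon$, cut the slab $\varepsilon K<\nu(t)\le\kappa K$ by the unit grid in $t_1,\dots,t_{D-1}$. The tiles are translates of a parallelepiped that does not depend on $K$. The integral of $\nu^D$ over a tile is $(\kappa^D-\varepsilon^D)K^D/D$. The number of tiles contained in $\{\min_jt_j\ge\sqrt{\log K}\}$ is $(1+o(1))(\log K)^{D-1}/(D-1)!$. For large $K$ these tiles cover the part of the slab where $\min_jt_j>2\sqrt{\log K}$. By Lemma~\ref{le:local}, the number of bases in these tiles and the number of simple bases in them are both
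\[
(1+o(1))(\kappa^D-\varepsilon^D)\frac{\gamma_D}DK^D(\log K)^{D-1}.
\]

For $\kappa=1-\varepsilon$, (E3) shows that the simple bases give distinct cells of size at most $K$. For $\kappa=1+\varepsilon$, (E3) shows that every cell of size at most $K$ has its lowest point in one of these tiles or in one of the two regions bounded above. Letting $K\to\infty$ and then $\varepsilon\to0$ proves Theorem~\ref{th:mean}.

\section{Proof of Theorem 3}\label{app:3}
Let $U_k$ be the set of indices that occupy one of the first $k$ positions for some $a$, so that $\dim W_k=|U_k|$. Every $n\in U_k$ satisfies $\prod_jn_j\le k$, since all indices below $n$ precede it. The estimates of positions in Parts 1 and 2 hold for every ordering of ties.

\subsection{Part 1.}
We use the classical estimate $|\{n\in\N^D:\prod_jn_j\le x\}|\sim x(\log x)^{D-1}/(D-1)!$. Fix a large $\Lambda$. By the same estimate in dimension $D-1$, only $O_\Lambda(k(\log k)^{D-2})$ indices have $\prod_jn_j\le k$ and $\min_jn_j<\Lambda$.

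Let $\min_jn_j\ge\Lambda$. For coefficients $a$, the ellipsoid through $n$ has semi-axes $X_j=\sqrt{a\cdot p(n)/a_j}\ge n_j$. By Lemma~\ref{le:size}(ii), the position of $n$ is $(1+O(1/\Lambda))v_D\prod_jX_j$. Since $\sum_jn_j^2/X_j^2=1$, the inequality of arithmetic and geometric means gives
\[
\prod_jX_j\ge D^{D/2}\prod_jn_j,
\]
with equality for $a_j=n_j^{-2}$. So the earliest position of $n$ is $(1+O(1/\Lambda))v_DD^{D/2}\prod_jn_j$. Apply the classical estimate with $x=(1\pm C/\Lambda)k/(v_DD^{D/2})$, and let $k\to\infty$ and then $\Lambda\to\infty$.

\subsection{Part 2.}
Let $m(k)$ be the largest number of entries exceeding $1$ in an index of $U_k$, over all dimensions. It is at most $\log_2k$. An index stays in $U_k$ if its entries are permuted. It also stays in $U_k$ if entries equal to $1$ are appended, because the new coefficients can be taken very large. Hence for large $D$
\[
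\binom D{m(k)}\le|U_k|\le\sum_{j\le m(k)}\binom Djk^j,
\]
and $|U_k|$ has order $D^{m(k)}$.

To estimate $m(k)$ we use exponential tilting. Let $t>0$ attain the minimum in the definition of $\rho$. In dimension $m$ with equal coefficients, the position of $(2,\dots,2)$ is at most
\[
\Big|\Big\{n\in\N^m:\sum_jn_j^2\le4m\Big\}\Big|\le\sum_{n\in\N^m}e^{t\sum_j(4-n_j^2)}=\rho^m.
\]
Thus $m(k)\ge\lfloor\log_\rho k\rfloor$.

Conversely, suppose that for coefficients $a$ an index whose first $m$ entries exceed $1$ has position at most $k$. For $n\in\N^m$ put $Z(n)=\sum_{j\le m}a_j(4-n_j^2)$. Every $n$ with $Z(n)>0$, padded with ones, precedes that index. So there are fewer than $k$ such $n$.

Let $n_1,\dots,n_m$ be independent with $\mathbb P(n_j=i)=e^{t(4-i^2)}/\rho$. Minimality of $t$ gives $\mathbb E(4-n_j^2)=0$. Hence $\mathbb EZ=0$ and $\mathbb EZ^4\le C(\mathbb EZ^2)^2$, where from now on the constants are absolute. The inequalities of H\"older and Cauchy--Schwarz give
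\[
c\,(\mathbb EZ^2)^{1/2}\le\mathbb E|Z|=2\,\mathbb EZ_+\le2(\mathbb EZ^2)^{1/2}\,\mathbb P(Z>0)^{1/2},
\]
so $\mathbb P(Z>0)\ge c_0>0$. By Chebyshev's inequality, with probability at least $c_0/2$ we have both $Z>0$ and $\sum_j(4-n_j^2)\le C\sqrt m$. Each outcome in this event has probability at most $\rho^{-m}e^{Ct\sqrt m}$. Therefore $k\ge\frac{c_0}2\rho^me^{-Ct\sqrt m}$. Since $m\le\log_2k$, this gives $m\le\log_\rho k+O(\sqrt{\log k})$.

\subsection{Part 3.}
The inequality is immediate. Now admit all orderings of ties in the definitions of $U_k$ and $\#_F(k,D)$. The proofs of Parts 1 and 2 apply unchanged to the new set $U_k$, so it suffices to show that $\#_F(k,D)=|U_k|-1$.

The index $\one$ is always strictly first. Let $n\in U_k\setminus\{\one\}$, and let $\lambda_k(a)$ be the $k$-th smallest of the numbers $a\cdot p(n')$, $n'\in\N^D$. The continuous function $a\cdot p(n)-\lambda_k(a)$ is nonpositive for some $a$. It is positive when $n_j\ge2$ and $a_j$ is much larger than the other coefficients. So it vanishes for some $a$, and there $n$ can be placed in position $k$.

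\end{document}
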